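\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}

\declaretheorem{theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AlgLottery}{\textsc{Alg-Lottery}}

\begin{document}

\title{\bfseries Nash Social Welfare for Binary Valuations without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider allocating indivisible goods when each agent approves some of the goods and its utility is a nondecreasing function of the number of approved goods it receives. If these functions are concave, a greedy algorithm maximizes Nash social welfare exactly. We ask how well the optimum can be approximated when concavity is dropped.

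First, suppose that the functions are arbitrary, except that every agent has a positive baseline utility and can gain at most a factor $R$ over it. We give a deterministic $\sqrt R$-approximation algorithm. Under the Unique Games Conjecture, this is optimal for every $R>1$. Second, for subadditive functions with no baseline and agents of equal weight, we give a $(2-10^{-9})$-approximation. The conjecture rules out any ratio below $\sqrt2$ here, and we leave the exact constant open.

Both algorithms separate binary valuations from matroid rank valuations, which are equally tractable in the concave case. If the count is replaced by the rank in a partition matroid, it is NP-hard to improve on the easy ratios $R$ and $2$ by any constant.
\end{abstract}

\section{Introduction}

Nash social welfare, the geometric mean of the agents' utilities, is a standard objective for dividing indivisible goods. For additive valuations it can be approximated within a factor slightly below $e^{1/e}$ \cite{V26}. For \emph{binary} valuations, where an agent counts the goods it approves, it can be maximized exactly \cite{DS15}. Barman, Krishnamurthy and Vaish \cite{BKV18} did so with a greedy algorithm, and observed that the algorithm still works when each agent applies its own \emph{concave} function to the count. Exact algorithms were later found for matroid rank valuations as well \cite{BEF21,VZ23}.

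Concavity excludes some very ordinary preferences. A student may need three of the courses she approves in order to graduate, and a laboratory may gain nothing from extra machines until it has enough for another experiment. We therefore ask:
\begin{quote}
\emph{How well can Nash social welfare be approximated when utility is a non-concave function of the number of approved goods? Do binary valuations still behave like matroid rank valuations?}
\end{quote}

We are not aware of earlier work on this question. The nearest approximation results concern broader classes. Subadditive valuations admit a large constant ratio with demand queries \cite{DLRV24}. Binary XOS valuations admit the ratio $288$ \cite{BV21}, recently improved to $6$ \cite{PVYZ26}. On the exact side, our problem is a case of degree sequence optimization \cite{DO19}, for which certain non-concave constraints can be handled by matching techniques \cite{DP18,K22}. Thresholds of arbitrary size are not among them, since they encode independent sets.

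Two guarantees come for free. If every agent's largest utility is at most $R$ times its utility for the empty bundle, then every allocation is an $R$-approximation. If the functions are subadditive, then they lie within a factor $2$ of concave functions, and the algorithm of \cite{BKV18} gives a $2$-approximation. Both guarantees extend to matroid ranks.

\paragraph{Our results and techniques}
We show that these two guarantees are optimal for matroid ranks unless $\mathrm P=\mathrm{NP}$, and that neither is optimal for binary valuations. We reduce the ratio $R$ to $\sqrt R$ (Theorem~\ref{thm:spread}), which is best possible under the Unique Games Conjecture (UGC). We reduce the ratio $2$ by a small absolute constant (Theorem~\ref{thm:sub}). The second improvement also needs equal weights, since the factor $2$ is optimal for weighted Nash social welfare. The lower bounds are collected in Theorem~\ref{thm:hard}. They are short reductions from known hardness results for vertex cover \cite{KR08,DGKR05}.

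Both algorithms solve a compact form of the configuration linear program (cf.\ \cite{FL24}) and round it with one new lemma (Lemma~\ref{lem:lottery}). The lemma cuts each good into pieces that are shared by at most two agents. It then orders the agents greedily, so that every agent finds enough left over by its predecessors at least half of the time. The idea of choosing a last agent by averaging and then building a lottery in the resulting order comes from the fractional local ratio method of Bar-Yehuda et al.\ \cite{BHN06}. That method deals with pairwise conflicts. Here an agent tolerates conflicts up to a budget, and can make up for a loss on one good by taking more of another.

As a by-product, if each agent demands a given number of its approved goods, we can satisfy at least $\mathrm{OPT}-n/2$ of the $n$ agents (Corollary~\ref{cor:additive}). When every agent demands \emph{all} of its approved goods, such a bound follows from the $2$-approximation for vertex cover \cite{NT75}. That argument does not carry over to general demands, because the corresponding minimum-cost deletion problem is hard to approximate within a logarithmic factor \cite{CCK25}.

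\section{Preliminaries}

\paragraph{Problem instance}
There are $n$ agents and $m$ goods. Agent $i$ approves a set $\Gamma_i\subseteq[m]$ of size $d_i$ and has a nondecreasing function $f_i:\{0,\dots,d_i\}\to\mathbb Z_{\ge0}$, given as a table. Its value for a bundle $S$ is $v_i(S)=f_i(|S\cap\Gamma_i|)$. We call this a \emph{counting valuation}.

\paragraph{Spread and subadditivity}
An instance has \emph{spread at most $R$} if $f_i(0)>0$ and $f_i(d_i)\le R f_i(0)$ for all $i$. The baseline $f_i(0)$ may represent an endowment, or the value of goods that no other agent approves and that have been handed out in advance. An instance is \emph{subadditive} if, for all $i$, we have $f_i(0)=0$ and $f_i(a+b)\le f_i(a)+f_i(b)$ whenever $a+b\le d_i$.

\paragraph{Allocations and Nash social welfare}
An allocation is a partition $A=(A_1,\dots,A_n)$ of the goods, and $\NSW(A)=(\prod_i v_i(A_i))^{1/n}$. We write $A^*$ for a maximizer and assume that $\NSW(A^*)>0$. An allocation $A$ is a \emph{$\beta$-approximation} if $\NSW(A)\ge\NSW(A^*)/\beta$. The \emph{weighted} objective is $\prod_i v_i(A_i)^{\omega_i}$, for positive weights that sum to one. Our algorithms may leave goods unassigned, and these can be given to anyone.

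A \emph{fractional allocation} gives each agent fractions of the goods it approves. If agent $i$ receives the total amount $a_i$, then by the integrality of flows we can find, in polynomial time, disjoint bundles that give every $i$ exactly $\lfloor a_i\rfloor$ approved goods.

\paragraph{The linear program}
For each $t$ with $f_i(t)>0$, let $y_{it}$ stand for the event that agent $i$ receives exactly $t$ approved goods. For $j\in\Gamma_i$, let $w_{ijt}$ stand for the event that, in addition, $j$ is one of them. The program is
\begin{equation}\label{eq:lp}
\max\ \sum_{i,t}y_{it}\ln f_i(t)\quad\text{s.t.}\quad
\sum_t y_{it}=1,\quad 0\le w_{ijt}\le y_{it},\quad
\sum_j w_{ijt}=t\,y_{it},\quad \sum_{i,t}w_{ijt}\le1 .
\end{equation}
Given a solution, let $T_i$ be a random variable with $\Pr[T_i=t]=y_{it}$, and put
\[
x_{ij}=\sum_t w_{ijt},\qquad \mu_i=\E T_i=\sum_j x_{ij},\qquad L_i=\E\ln f_i(T_i),
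\]
with $x_{ij}=0$ for $j\notin\Gamma_i$. Every allocation of positive welfare gives a feasible solution. Let $V$ be the largest table entry, and let $\delta=10^{-10}V^{-3n}$. Rounding the logarithms to polynomially many bits, we can compute a rational solution with
\begin{equation}\label{eq:relax}
\sum_i L_i\ \ge\ n\ln\NSW(A^*)-\delta .
\end{equation}
We fix such a solution from now on.

\section{Main Results}

We prove two algorithmic theorems and one hardness theorem, in Sections~\ref{sec:spread}, \ref{sec:sub} and~\ref{sec:hard}.

\begin{restatable}[\textbf{Bounded spread}]{theorem}{Spread}\label{thm:spread}
For counting valuations of spread at most $R$, there is a deterministic polynomial time $\sqrt R$-approximation algorithm for Nash social welfare.
\end{restatable}

\begin{restatable}[\textbf{Subadditive valuations}]{theorem}{Subadd}\label{thm:sub}
For subadditive counting valuations, there is a deterministic polynomial time $(2-10^{-9})$-approximation algorithm for unweighted Nash social welfare.
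\end{restatable}

\begin{restatable}[\textbf{Lower bounds}]{theorem}{Hardness}\label{thm:hard}
Fix a rational $R>1$ and $\varepsilon>0$. It is NP-hard to achieve the following ratios.
\begin{enumerate}
\item[(a)] Assuming the UGC, $\sqrt R-\varepsilon$ for counting valuations of spread at most $R$, and $\sqrt2-\varepsilon$ for subadditive counting valuations.
\item[(b)] $R-\varepsilon$ and $2-\varepsilon$ for the same two classes of functions, when $|S\cap\Gamma_i|$ is replaced by the rank of $S$ in an agent-specific partition matroid.
\item[(c)] $2-\varepsilon$ for weighted Nash social welfare with subadditive counting valuations.
\end{enumerate}
\end{restatable}

\section{Bounded Spread: Proof of Theorem~\ref{thm:spread}}\label{sec:spread}

Our goal in this section is the following statement.
\Spread*

The algorithm discards the upper half of the distribution of each $T_i$ and realizes all the lower halves in a single lottery. Lemma~\ref{lem:lottery} gives a sufficient condition for such a lottery to exist, and Lemma~\ref{lem:nested} lets us meet the condition.

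\begin{lemma}\label{lem:lottery}
Let each good $j$ be divisible, with supply $c_j$. Let each agent $i$ have a random \emph{request} $Z_i\in\mathbb Q_{\ge0}^m$, with an explicitly listed rational distribution such that $\Pr[Z_i\ne0]\le1/2$. Let $M_{ij}$ and $P_{ij}$ be the mean and the largest value of $Z_{ij}$. Suppose that
\begin{equation}\label{eq:cond}
P_{ij}\le c_j\ \text{ for all }i,j,\qquad\text{and}\qquad
\sum_i\Big(M_{ij}+\tfrac12P_{ij}\Big)\le c_j\ \text{ for all }j.
\end{equation}
Then we can compute in polynomial time a joint distribution of $(Z_1,\dots,Z_n)$ with the given marginals, as a list of outcomes. For each outcome we can also compute a division of the supplies in which every agent $i$ receives a total amount of at least $\|Z_i\|_1$, all from goods $j$ with $P_{ij}>0$.
\end{lemma}

An agent is promised the total size of its request, but not the particular goods it requested.

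For $y_{it}>0$, let $z_i(t)\in[0,1]^m$ have the coordinates $z_{ij}(t)=w_{ijt}/y_{it}$ on $\Gamma_i$ and zero elsewhere. Then $\|z_i(t)\|_1=t$.

\begin{lemma}\label{lem:nested}
In polynomial time, and without changing $x$ or $y$, we can make every $z_{ij}(t)$ nondecreasing in $t$ on the support of $T_i$.
\end{lemma}
\begin{proof}
Fix $i$ and drop it from the notation. Among all $z$ with entries in $[0,1]$ that satisfy $\sum_jz_j(t)=t$ and $\sum_ty_tz_j(t)=x_j$, take one that minimizes $\sum_{t,j}y_tz_j(t)^2$. Suppose that $t<t'$ and $z_j(t)>z_j(t')$. Comparing totals, we find a good $k$ with $z_k(t)<z_k(t')$. Move $\epsilon/y_t$ from $z_j(t)$ to $z_k(t)$, and move $\epsilon/y_{t'}$ from $z_k(t')$ to $z_j(t')$. For small $\epsilon>0$ all constraints are preserved. The derivative of the objective at $\epsilon=0$ is
\[
2\big(z_j(t')-z_j(t)\big)+2\big(z_k(t)-z_k(t')\big)<0,
\]
a contradiction. So a monotone $z$ exists. Since $x$ and $y$ are fixed, finding one is a linear feasibility problem.
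\end{proof}

We first derive the theorem and then prove Lemma~\ref{lem:lottery}.

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Apply Lemma~\ref{lem:nested}. Split the distribution of $T_i$ at a median. That is, write $y_{it}=y^-_{it}+y^+_{it}$, where both parts are nonnegative and have mass $1/2$, and no point in the support of $y_i^-$ exceeds a point in the support of $y_i^+$. Agent $i$ requests $z_i(t)$ with probability $y^-_{it}$, and requests $0$ with the remaining probability $1/2$.

By monotonicity, $P_{ij}\le z_{ij}(t)\le1$ for every $t$ in the support of $y_i^+$. Hence
\[
M_{ij}+\tfrac12P_{ij}\ \le\ \sum_ty^-_{it}z_{ij}(t)+\sum_ty^+_{it}z_{ij}(t)\ =\ x_{ij},
\]
and \eqref{eq:cond} holds with unit supplies. In every outcome of Lemma~\ref{lem:lottery}, the numbers $K_i=\|Z_i\|_1$ are integers. So there is an integral allocation that gives each agent $i$ at least $K_i$ approved goods. Moreover,
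\[
\E\ln f_i(K_i)=L_i-\sum_ty^+_{it}\ln\frac{f_i(t)}{f_i(0)}\ \ge\ L_i-\frac12\ln\frac{f_i(d_i)}{f_i(0)} .
\]

Return the best allocation $A$ over all outcomes. By \eqref{eq:relax}, the integers
\[
X=\prod_iv_i(A_i)^2f_i(d_i)\qquad\text{and}\qquad Y=\prod_iv_i(A_i^*)^2f_i(0)\le V^{3n}
\]
satisfy $X\ge e^{-2\delta}Y>Y-1$. Thus $X\ge Y$, which gives $\NSW(A)\ge\NSW(A^*)/\sqrt R$.
\end{proof}

\paragraph{Greedy construction of the lottery}
Algorithm~\ref{alg:lottery} summarizes the construction behind Lemma~\ref{lem:lottery}. Its notation is defined in the proof.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Supplies and request distributions as in Lemma~\ref{lem:lottery}.}
\KwOut{A joint distribution of the requests.}
Cut the goods into pieces, each shared by at most two agents, that satisfy \eqref{eq:piece}.\;
Set $U\leftarrow[n]$.\;
\While{$U\ne\emptyset$}{Pick $i\in U$ satisfying \eqref{eq:last}, place it last among $U$, and remove it from $U$.\;}
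\For{each agent $i$, from first to last}{Assign the nonzero values of $Z_i$ to outcomes in which $B_i\le s_i$.\;}
\caption{Greedy Lottery for Requests (\AlgLottery)}\label{alg:lottery}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
\emph{Cutting the goods.} Fix a good $j$ and write $\xi_i=M_{ij}+P_{ij}/2$, so that $P_{ij}\le2\xi_i$. Only agents with $\xi_i>0$ take part in this good. We cut it into pieces $e$ whose sizes $\gamma_e$ sum to at most $c_j$. Each piece belongs to one or two agents. Agent $i$ places a fraction $\alpha_{ie}$ of its request for $j$ on each of its pieces, where $\sum_e\alpha_{ie}=1$. We require
\begin{equation}\label{eq:piece}
\alpha_{ie}P_{ij}\le\gamma_e\ \text{ for each agent $i$ of $e$},\qquad\text{and}\qquad\sum_{i}\alpha_{ie}\xi_i\le\gamma_e .
\end{equation}

If only one agent takes part, it gets a single piece of size $c_j$. Otherwise, let agent $1$ have the largest $\xi_i$, and let $\sigma=\sum_{k\ne1}\xi_k$.

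Suppose that $\xi_1\ge\sigma$. For each $k\ne1$, create a piece $e$ of size $c_j\xi_k/\sigma$ shared by $1$ and $k$, with $\alpha_{1e}=\xi_k/\sigma$ and $\alpha_{ke}=1$. The first requirement holds for agent $1$ because $P_{1j}\le c_j$. It holds for agent $k$ because $P_{kj}\le2\xi_k$ and $2\sigma\le\xi_1+\sigma\le c_j$. The second requirement reduces to $\xi_1+\sigma\le c_j$.

Suppose that $\xi_1<\sigma$. Lay out consecutive arcs of lengths $\xi_i$ on a circle of circumference $\xi_1+\sigma$. Let $\lambda_{ik}$ be the length of the part of arc $i$ that is antipodal to arc $k$. Then $\lambda_{ik}=\lambda_{ki}$ and $\sum_k\lambda_{ik}=\xi_i$. Also $\lambda_{ii}=0$, since every arc is shorter than a semicircle. For each unordered pair with $\lambda_{ik}>0$, create a piece $e$ of size $2\lambda_{ik}$, with $\alpha_{ie}=\lambda_{ik}/\xi_i$ and $\alpha_{ke}=\lambda_{ik}/\xi_k$. The sizes sum to $\xi_1+\sigma\le c_j$. The first requirement follows from $P_{ij}\le2\xi_i$, and the second holds with equality.

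\emph{Ordering the agents.} For a piece $e$ of good $j$, write $Z_{ie}$, $M_{ie}$ and $P_{ie}$ for $\alpha_{ie}$ times $Z_{ij}$, $M_{ij}$ and $P_{ij}$. If $e$ is shared by $i$ and $k$, the second part of \eqref{eq:piece} says that
\[
M_{ie}+M_{ke}\ \le\ \tfrac12(\gamma_e-P_{ie})+\tfrac12(\gamma_e-P_{ke}).
\]
Let $U$ be a nonempty set of agents, and let $E_i(U)$ be the set of pieces that $i$ shares with another member of $U$. For such a piece, call the other agent $k(e)$. Summing the last inequality over all pieces shared within $U$ shows that some $i\in U$ satisfies
\begin{equation}\label{eq:last}
\sum_{e\in E_i(U)}M_{k(e),e}\ \le\ \frac12\sum_{e\in E_i(U)}(\gamma_e-P_{ie}).
\end{equation}
So the while-loop of \AlgLottery{} produces an order. Let $E_i$ be the set of pieces that $i$ shares with earlier agents, and define
\[
B_i=\sum_{e\in E_i}Z_{k(e),e},\qquad s_i=\sum_{e\in E_i}(\gamma_e-P_{ie}).
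\]
By \eqref{eq:last}, we have $\E B_i\le s_i/2$, however the earlier requests are correlated.

\emph{Coupling the requests.} Start with one outcome of probability one, and process the agents in order. When agent $i$ is reached, $B_i$ is already defined in every outcome. Markov's inequality gives $\Pr[B_i\le s_i]\ge1/2$; if $s_i=0$, then $B_i$ is always zero. Since $\Pr[Z_i\ne0]\le1/2$, we can place all nonzero values of $Z_i$, with their prescribed probabilities, inside the event $B_i\le s_i$. We set $Z_i=0$ elsewhere. Filling the outcomes one after another splits at most one outcome for each value of $Z_i$. All probabilities remain multiples of the reciprocal of a common denominator of the input probabilities. Hence the list has polynomial size.

\emph{Dividing the supplies.} Fix an outcome. From each of its pieces outside $E_i$, agent $i$ takes exactly $Z_{ie}$, which is at most $\gamma_e$ by \eqref{eq:piece}. From each piece in $E_i$, it takes everything that the earlier agent left. This respects the size of every piece. If $Z_i\ne0$, then $B_i\le s_i$, so from $E_i$ agent $i$ obtains
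\[
\sum_{e\in E_i}\gamma_e-B_i\ \ge\ \sum_{e\in E_i}P_{ie}\ \ge\ \sum_{e\in E_i}Z_{ie}.
\]
Its total is therefore at least $\sum_eZ_{ie}=\|Z_i\|_1$.
\end{proof}

No rounding of \eqref{eq:lp} can do better, regardless of any complexity assumption.

\begin{example}[\textbf{Tightness for the linear program}]
Take one good for each pair of agents, approved by that pair. An agent has value $R$ if it gets all of its $n-1$ approved goods, and value $1$ otherwise. At most one agent can have value $R$, so $\NSW(A^*)=R^{1/n}$. The program can give every agent all of its goods with probability $1/2$, which corresponds to welfare $\sqrt R$.
\end{example}

The rounding used no property of $\ln f_i$ other than monotonicity. Replacing it by a rational function $g_i$, for which \eqref{eq:lp} can be solved exactly, gives the following.

\begin{corollary}\label{cor:additive}
For nondecreasing $g_i:\{0,\dots,d_i\}\to\mathbb Q$, the maximum of $\sum_ig_i(|A_i\cap\Gamma_i|)$ can be approximated in polynomial time with additive error at most $\frac12\sum_i(g_i(d_i)-g_i(0))$. In particular, if every agent demands a given number of approved goods and $\mathrm{OPT}$ demands can be met together, then we can meet at least $\mathrm{OPT}-n/2$ demands.
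\end{corollary}

\section{Subadditive Valuations: Proof of Theorem~\ref{thm:sub}}\label{sec:sub}

We now turn to instances without a baseline.
\Subadd*

An agent can no longer be left with nothing half of the time. We therefore reserve most of the fractional allocation $x$ and apply Lemma~\ref{lem:lottery} only to the remainder. Lemma~\ref{lem:repair} turns fractional allocations into integral ones. Lemma~\ref{lem:saving} shows that an agent can lose nearly a factor $2$ under $x$ only if it sits just below a large jump of $f_i$. We then lift a constant fraction of such agents over their jumps.

Since $f_i(0)=0$, we have $T_i\ge1$ and $\mu_i\ge1$. For an integer $1\le b\le d_i$, subadditivity and monotonicity give $f_i(t)\le\lceil t/b\rceil f_i(b)$. Hence $f_i(1)>0$, and
\begin{equation}\label{eq:sub}
\E f_i(T_i)\ \le\ \frac{\mu_i+b-1}{b}\,f_i(b).
\end{equation}
For $0\le a\le d_i$, put $\psi_i(a)=\ln f_i(\lfloor a\rfloor)$ if $a\ge1$, and $\psi_i(a)=\ln(f_i(1)/2)$ if $a<1$.

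\begin{lemma}\label{lem:repair}
Given a fractional allocation with amounts $a_i$, we can find in polynomial time an allocation $A$ with $\sum_i\ln v_i(A_i)\ge\sum_i\psi_i(a_i)$.
\end{lemma}
\begin{proof}
Give each agent exactly $\lfloor a_i\rfloor$ approved goods. Since $\NSW(A^*)>0$, there is a matching $\pi$ that assigns a distinct approved good to every agent.

Let an agent $i$ with an empty bundle take $\pi(i)$. If this empties the bundle of an agent $k$, let $k$ take $\pi(k)$, and continue in this way. An agent that holds its matched good never loses it, so the chain stops. Its net effect is that $i$ gains one good, and at most one other count drops from some $b\ge2$ to $b-1$. Such a drop costs at most a factor $2$, because $f_k(b)\le f_k(b-1)+f_k(1)\le 2f_k(b-1)$. We run one chain for each agent with $a_i<1$, and the definition of $\psi_i$ pays for it.
\end{proof}

Define the \emph{saving} of agent $i$ at amount $a$ by $S_i(a)=\psi_i(a)-L_i+\ln2$. Let $t_i$ be the least integer with $f_i(t_i)\ge\frac32f_i(\lfloor\mu_i\rfloor)$, and let $q_i=\Pr[T_i\ge t_i]$. If there is no such integer, put $t_i=\infty$ and $q_i=0$.

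\begin{lemma}\label{lem:saving}
The function $S_i$ is nondecreasing and satisfies:
\begin{enumerate}
\item[(i)] $S_i(a)\ge\ln(a/\mu_i)$ for $0<a\le\mu_i$;
\item[(ii)] $S_i(\mu_i)\ge(1-q_i)/27$;
\item[(iii)] $S_i(a)\ge0.4$ for $a\ge t_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity is clear. By Jensen's inequality, $L_i\le\ln\E f_i(T_i)$.

(i) If $a<1$, then \eqref{eq:sub} with $b=1$ gives $S_i(a)\ge-\ln\mu_i\ge\ln(a/\mu_i)$. Otherwise let $b=\lfloor a\rfloor$. Then $(\mu_i+b-1)a\le\mu_i(b+1)+(b-1)\mu_i=2b\mu_i$. So \eqref{eq:sub} gives $\E f_i(T_i)\le(2\mu_i/a)f_i(b)$, as required.

(ii) Let $\rho=f_i(T_i)/f_i(\lfloor\mu_i\rfloor)$. Then $\E\rho\le2$ by \eqref{eq:sub}. The function $\phi(r)=\ln2+(r-2)/2-\ln r$ is nonnegative on $(0,\infty)$ and decreasing on $(0,2]$, and $\phi(3/2)=\ln(4/3)-1/4>1/27$. Therefore
\[
S_i(\mu_i)=\ln2-\E\ln\rho\ \ge\ \E\phi(\rho)\ \ge\ \Pr[\rho<3/2]/27=(1-q_i)/27 .
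\]

(iii) We have $S_i(t_i)\ge S_i(\mu_i)+\ln(3/2)>0.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We construct polynomially many fractional allocations, one of which has total saving at least $7\cdot10^{-10}n$. The algorithm applies Lemma~\ref{lem:repair} to each of them and returns the best result. By \eqref{eq:relax}, its ratio is at most $2\exp(-6\cdot10^{-10})<2-10^{-9}$.

Let $\eta=10^{-6}$. Say that agent $i$ \emph{owns} good $j$ if $x_{ij}>1/2$. A good has at most one owner. We divide the agents into three classes. Agent $i$ is \emph{loose} if $q_i<1-\eta$. It is \emph{flexible} if it is not loose and the goods it does not own contribute at least $\mu_i/100$ to $\sum_jx_{ij}$. Otherwise it is \emph{rigid}.

For an agent that is not loose, the constraints of \eqref{eq:lp} give
\[
t_iq_i\ \le\ \sum_j\sum_{t\ge t_i}w_{ijt}\ \le\ \sum_j\min\{q_i,x_{ij}\}.
\]
Putting $h_{ij}=\min\{1,x_{ij}/q_i\}$, we obtain
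\begin{equation}\label{eq:h}
t_i\le\sum_jh_{ij}\qquad\text{and}\qquad x_{ij}\le h_{ij}\le(1+2\eta)x_{ij}.
\end{equation}

\medskip\noindent\emph{Case 1: at least $n/50$ agents are loose.}
Use $x$ itself. By Lemma~\ref{lem:saving}(ii), the total saving is at least $\eta n/1350>7\cdot10^{-10}n$.

\medskip\noindent\emph{Case 2: at least $n/50$ agents are flexible.}
Let $\theta=10^{-3}$. Reserve $(1-\theta)x_{ij}$ of good $j$ for agent $i$, and apply Lemma~\ref{lem:lottery} with the supplies $c_j=\theta$. With probability $1/4$, a flexible agent requests the vector with coordinates $\theta\min\{1,4x_{ij}/3\}$. All other requests are zero. Then $P_{ij}\le\theta$ and $M_{ij}+P_{ij}/2=\frac34P_{ij}\le\theta x_{ij}$, so \eqref{eq:cond} holds.

Each coordinate of a nonzero request is at least $\theta x_{ij}$, and equals $4\theta x_{ij}/3$ if $i$ does not own $j$. So a flexible agent whose request is nonzero receives in total at least
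\[
(1+\theta/300)\mu_i\ \ge\ (1+2\eta)\mu_i\ \ge\ t_i ,
\]
where the last step uses \eqref{eq:h}. Every agent always receives at least $(1-\theta)\mu_i$. By Lemma~\ref{lem:saving}(i) and (iii), the expected total saving is at least
\[
\frac n{50}\cdot\frac14\cdot0.4+n\ln(1-\theta)\ >\ 0.0009\,n .
\]

\medskip\noindent\emph{Case 3: the set $W$ of loose and flexible agents has $|W|<n/25$.}
A rigid agent may need the whole of every good it owns in order to reach $t_i$. We first select many rigid agents who can be granted this without starving $W$.

For $i\in W$ and a rigid agent $k$, let $u_{ik}$ be the sum of $x_{ij}$ over the goods $j$ that $k$ owns. Consider the program
\[
\max\ \sum_{k\text{ rigid}}\beta_k\qquad\text{s.t.}\qquad\sum_ku_{ik}\beta_k\le\mu_i/2\quad(i\in W),\qquad0\le\beta_k\le1 .
\]
The point $\beta\equiv1/2$ is feasible, and an optimal vertex has at most $|W|$ fractional coordinates. Let $Q$ be the set of agents whose coordinate equals $1$ at such a vertex. Then
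\[
|Q|\ \ge\ (n-|W|)/2-|W|\ \ge\ 0.44\,n .
\]

Let $\theta=1/100$. Reserve for agent $i$ the amount $b_{ij}$ of good $j$, where $b_{ij}=0$ if $j$ is owned by a member of $Q\setminus\{i\}$, and $b_{ij}=(1-\theta)x_{ij}$ otherwise. A rigid agent keeps its reservation on the goods it owns, so its reserved amount is at least $0.99^2\mu_i$. By the choice of $Q$, an agent in $W$ has a reserved amount of at least $0.99\,\mu_i/2$.

Apply Lemma~\ref{lem:lottery} with the supplies $c_j=1-\sum_ib_{ij}\ge\theta$. With probability $2/5$, an agent $i\in Q$ requests the vector with coordinates $P_{ij}=h_{ij}-b_{ij}\ge0$. All other requests are zero. By \eqref{eq:h},
\[
\sum_{i\in Q}\Big(M_{ij}+\tfrac12P_{ij}\Big)=0.9\sum_{i\in Q}P_{ij}\ \le\ 0.9\Big(\sum_{i\in[n]}(x_{ij}-b_{ij})+2\eta\Big)\ \le\ 0.9\,(c_j+2\eta)\ \le\ c_j .
\]
It remains to check that $P_{ij}\le c_j$ for $i\in Q$.
\begin{itemize}
\item If $i$ owns $j$, then $c_j=1-b_{ij}\ge P_{ij}$.
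\item If another agent $k\in Q$ owns $j$, then $c_j=1-(1-\theta)x_{kj}\ge x_{ij}+\theta/2\ge h_{ij}=P_{ij}$.
\item If no member of $Q$ owns $j$, then $x_{ij}\le1/2$, so $P_{ij}\le(\theta+2\eta)x_{ij}\le\theta\le c_j$.
\end{itemize}
Thus \eqref{eq:cond} holds. With probability at least $2/5$, an agent of $Q$ receives in total at least $\sum_jh_{ij}\ge t_i$. By Lemma~\ref{lem:saving}(i) and (iii), the expected total saving is at least
\[
0.44\,n\cdot\tfrac25\cdot0.4+2n\ln0.99-\frac n{25}\ln2\ >\ 0.02\,n .
\]

In Cases 2 and 3, some outcome is at least as good as the expectation. The three cases cover all instances.
\end{proof}

\begin{remark}[\textbf{The factor $2$}]\label{rem:two}
In the settings of Theorem~\ref{thm:hard}(b) and (c), the factor $2$ is attainable by standard means. Let $\hat f_i$ be the least concave majorant of a subadditive $f_i$. For an integer $b\ge1$, the value $\hat f_i(b)$ is the expectation of $f_i$ under a distribution with mean $b$. The argument for \eqref{eq:sub} then gives the folklore bound $\hat f_i(b)\le(2-1/b)f_i(b)$. The attainable vectors of counts, or of matroid ranks, generate an integral polymatroid. A separable concave function such as $\sum_i\omega_i\ln\hat f_i$ can be maximized greedily over it \cite{FG86}.
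\end{remark}

\section{Lower Bounds: Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

It remains to prove the hardness statements.
\Hardness*

A set of vertices in a hypergraph is \emph{independent} if it contains no edge. Let $\alpha$ denote the largest fraction of the vertices that forms an independent set. We use two known results, each valid for every fixed $\zeta>0$.
\begin{itemize}
\item Assuming the UGC, it is NP-hard to distinguish graphs with $\alpha\ge1/2-\zeta$ from graphs with $\alpha\le\zeta$ \cite{KR08}.
\item For every $k\ge3$, it is NP-hard to distinguish $k$-uniform hypergraphs with $\alpha\ge1-1/(k-1)-\zeta$ from those with $\alpha\le\zeta$ \cite{DGKR05}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In all three reductions, each of the $n$ vertices is an agent and has a private good. The largest possible count or rank of vertex $i$ will be $d_i=\deg(i)+1$. Call the agent \emph{full} if it attains $d_i$. Set $f_i(d_i)=R$, and set $f_i(t)=1$ for $1\le t<d_i$. For the bounded spread claims, set $f_i(0)=1$ and scale the table to integers. For the subadditive claims, set $f_i(0)=0$ and $R=2$. This function is subadditive because its positive values lie in $\{1,2\}$.

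(a) Given a graph, add one good for each edge, approved by its two endpoints. The full agents form an independent set. Conversely, any independent set can be made full while every agent keeps its private good. Hence $\NSW(A^*)=R^\alpha$, and the two cases differ by a factor of at least $R^{1/2-2\zeta}$.

(b) Given a $k$-uniform hypergraph, add $k-1$ goods for each edge. The rank of a bundle for agent $i$ is the number of edges through $i$ from which the bundle contains a good, plus one if it contains the private good of $i$. This is the rank function of a partition matroid. A set of agents can be made full exactly when it has at most $k-1$ members in every edge, that is, when it is independent. Again $\NSW(A^*)=R^\alpha$, and the gap is at least $R^{1-1/(k-1)-2\zeta}$.

(c) Given a $k$-uniform hypergraph, add an agent for each edge $e$. For each $i\in e$, add a good approved by $i$ and $e$. An edge agent has value $1$ if it receives an approved good, and value $0$ otherwise. Each vertex agent has weight $(1-\zeta)/n$, and the edge agents share the weight $\zeta$ equally. Positive welfare requires every edge to take a good from one of its vertices, so the full vertices form an independent set. Conversely, given an independent set, every edge can take its good from a vertex outside the set. The optimum is therefore $2^{(1-\zeta)\alpha}$.

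Taking $\zeta$ small, and $k$ large in (b) and (c), proves all the claims.
\end{proof}

\begin{remark}
Under the UGC, Theorems~\ref{thm:spread} and~\ref{thm:hard} determine the best ratio for bounded spread. For subadditive counting valuations with equal weights, they only place it between $\sqrt2$ and $2-10^{-9}$. We have not optimized the upper bound, and we do not know whether $\sqrt2$ is attainable.
\end{remark}

\end{document}
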